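# On Repairing a Wrong Clustering in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Clustered Federated Learning (WeCFL) alternates local training with weighted $K$-means on the local models. Every client restarts from its own centroid, so a wrong clustering can confirm itself forever. This paper asks how much local training is needed to repair every wrong clustering, and how much of it spare clusters can replace. Suppose that $k$ true groups with clusterability $B$ are fitted with $K\ge k$ clusters, and let $s$ be the largest integer with $\binom{s+k-1}{k-1}\le K^2$. For $Q$ local steps of size $\eta$ on $\mu$-strongly convex losses of bounded condition number, the threshold is
$$Q\eta\mu\ \asymp\ \min\{1,\ B+s^{-1/2}\}.$$
Above it, WeCFL with an approximate $K$-means server converges linearly to the global optimum from every initialization, with no assumption on the separation or sizes of the groups. Below it, even an exact server has attracting fixed points that retain $8/9$ of the excess loss of a single shared model.

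## 1 Introduction

Federated learning (FL) [1] trains models on data that stay with the clients. When the clients form groups with different distributions, clustered FL maintains several models and learns which client should use which [2–5]. Ma, Long, Zhou, Jiang and Zhang [5] express this as a bi-level problem, with a learning loss $\mathcal R$ above and a weighted $K$-means loss $\mathcal F$ below. They analyze their algorithm, WeCFL, through the decrease of these two losses and a clusterability measure $B$. In their experiments the clustering stops changing after a few rounds, and a larger $K$ usually helps.

However, a clustering that stops changing need not be correct. The points that WeCFL clusters are regenerated in each round by short trips from the current centroids. If the trips are short enough, the current partition is the exact minimizer of $\mathcal F$, whichever clients it groups together. Longer trips are one remedy. A larger $K$ is another, because crowded centroids are cheap to merge, and each merge frees a cluster for a split.

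This paper determines the exchange rate between the two remedies. The contributions are as follows.

- We prove linear convergence to the global optimum from every initialization above an explicit threshold in $K$, $k$ and $B$. The local losses need not be quadratic, and local training may be inexact.
- We construct attracting wrong clusterings below the same threshold, up to a constant factor, for all $K$, $k$ and $B$. For polynomial $K$, random initialization also falls into them.
- We obtain the price of short local training. If a round removes a small fixed fraction $\alpha$ of each client's error and $B=0$, then $k^{\Theta(1/\alpha^2)}$ clusters are necessary and sufficient for large $k$. If $\alpha\ll B\le1$, no number of clusters suffices.

Section 2 reviews related work, and Section 3 explains the mechanism. Sections 4 and 5 specify the problem and the algorithm. Section 6 states the results, and Appendix A proves them.

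## 2 Related Work

### 2.1 Initialization in clustered FL

**Loss-based methods** assign each client to its best model [2, 3]. The guarantee for IFCA [2] assumes a warm start. Sinha and Chatterjee [6] exhibit initializations that starve one model in a two-group problem, and they modify the routing to recover. Other algorithms avoid a warm start by changing the clustering rule, under separation assumptions [7, 8].

**Parameter-based methods** include FeSEM [4] and WeCFL [5]. The theorems of [5] concern monotonicity and gradient norms, and do not say which clustering is reached. The failures found below involve no starvation, since all clusters in Theorems 6.8 and 6.9 have equal weight.

### 2.2 Convergence analysis with extra capacity

The closest positive result is due to Roulet et al. [9], who analyze projected gradient descent with $K$-means as the projection. Their argument loses a factor of two in the projection. Applied to WeCFL, it gives convergence when local training more than halves every client's error, and it gains nothing from $K>k$. Our results cover arbitrarily small local progress.

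For sparse optimization with condition number $\kappa$, hard thresholding converges globally once the sparsity budget is multiplied by $O(\kappa^2)$ [10, 11]. For clusters, we find that $\kappa^2$ moves into the exponent. Ackerman and Dasgupta [12] show that exponentially many extra clusters are needed in a different problem, incremental clustering of fixed data.

Our proofs use several known ideas: Maurey's sampling argument [13], the metric entropy of the simplex [14], and the combination of an error bound with descent [15]. Local training on a quadratic is a gradient step on a surrogate loss [16], but this fails for general losses [17]. For those we use a modified loss of the kind familiar from backward error analysis [18].

## 3 A Packing Perspective for Clustered FL

This section is informal. Three questions lead to the threshold.

- Question 1: When does a wrong clustering survive?
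- Question 2: How many mixed clusters can survive together?
- Question 3: What changes when $B>0$?

For Question 1, place the group optima about one unit apart. If local training covers a fraction $\alpha$ of the way, a mixed cluster produces a cloud of radius about $\alpha$. It survives when the **centroids are separated** by a large multiple of $\alpha$.

For Question 2, take $B=0$. The limiting centroid of a cluster depends only on its proportions of the $k$ groups, which form a point of the simplex. This suggests the **packing number of the simplex** at scale $\alpha$. To prove it, we need a cover whose error is relative to the size of each cloud, because weights and separations are arbitrary. We must also exclude runs that never settle.

For Question 3, differences in curvature inside a group can move a centroid by about $B$ in a **new direction**. Every cluster can use its own direction, so at scales below $B$ there is room for any number of mixed clusters.

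## 4 Problem Formulation

| Component | Notation | Definition |
|---|---|---|
| FL | $l_i,\ \lambda_i$ | Loss on $\mathbb R^d$ and weight of client $i\in[m]$; $\lambda_i>0$, $\sum_i\lambda_i=1$ |
| | $Q,\ \eta$ | Number and size of local steps |
| | $T_i$ | Local training map $(I-\eta\nabla l_i)^Q$ |
| Clustering | $k,\ K$ | Numbers of true groups and fitted clusters, $2\le k\le K$ |
| | $j(i)$ | Hidden group of client $i$ |
| | $f_j$ | Weighted mean of the losses in group $j$ |

A *state* $X=(X_i)_{i\in[m]}$ lists one model per client. We write $|\cdot|$ for the Euclidean norm, $\|X\|^2=\sum_i\lambda_i|X_i|^2$, and $T(X)=(T_iX_i)_i$.

For a partition $P$ of the clients, $\Pi_P$ replaces each entry by the weighted mean of its cluster. It is an orthogonal projection. The two objectives of [5], with $\mathcal R$ shifted by a constant, are
$$\mathcal R(X)=\sum_i\lambda_i\big(l_i(X_i)-\min l_i\big),\qquad \mathcal F(Z,P)=\|Z-\Pi_PZ\|^2 .$$

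Let $\delta_M(Z)$ be the distance from $Z$ to the states with at most $M$ distinct entries. Thus $\delta_K(Z)^2$ is the optimal $K$-means cost. Let $\mathcal R_1$ be the least value of $\mathcal R$ attainable with one shared model.

## 5 Methodology

**Algorithm 1 (WeCFL).** Start from any partition $P^0$ into at most $K$ clusters and any state $X^0$ that is constant on its clusters. For $t=0,1,\dots$:

1. **Local update.** Compute $Z^t=T(X^t)+\xi^t$.
2. **Clustering.** Choose $P^{t+1}$ with at most $K$ clusters such that
$$\mathcal F(Z^t,P^{t+1})\le\min\big\{\mathcal F(Z^t,P^t),\ \gamma^2\delta_K(Z^t)^2\big\}.\tag{1}$$
3. **Aggregation and distribution.** Set $X^{t+1}=\Pi_{P^{t+1}}Z^t$.

The perturbation $\xi^t$ may be biased and may depend on the past. A run is *noiseless* if all $\xi^t=0$.

The constant $\gamma\ge1$ measures how well the server solves the lower-level problem. An exact solution has $\gamma=1$. A constant-factor $K$-means algorithm [19] also satisfies (1), provided the old partition is kept whenever it is cheaper.

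The pseudocode of [5] makes only one EM pass per round, which need not satisfy (1). Our positive results are not claimed for that variant. The traps of Theorem 6.8 apply to it as well.

## 6 Convergence Analysis

**Assumption 6.1** (Strong convexity and smoothness). Each $l_i$ is $\mu$-strongly convex and $\beta$-smooth, and $0<\eta\le1/\beta$. Put
$$\kappa=\beta/\mu,\qquad \rho=(1-\eta\mu)^Q,\qquad \alpha=1-\rho .$$

**Assumption 6.2** (Clusterability). For all $i$ and $x$,
$$|\nabla l_i(x)-\nabla f_{j(i)}(x)|\le B\,|\nabla f_{j(i)}(x)|.$$

This is the measure of [5], imposed on the true groups at a common argument. Both assumptions hold throughout. They imply that the clients of group $j$ share a minimizer $\theta_j$. Hence $\Theta=(\theta_{j(i)})_i$ is the unique state with $\mathcal R=0$. Write $\Delta_t=\|X^t-\Theta\|$.

**Definition 6.3** (Resolution). Let $s=s(K,k)$ be the largest integer with $\binom{s+k-1}{k-1}\le K^2$. Since $K\ge k$, we have $s\ge2$.

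### 6.1 Convergence from every initialization

**Theorem 6.4** (No spurious fixed point). *Suppose that*
$$\alpha\ \ge\ \gamma\big(200\,s^{-1/2}+4\kappa B\big).\tag{2}$$
*In a noiseless run, $X^{t+1}=X^t$ implies $X^t=\Theta$. If moreover $Q=1$ or all losses are quadratic, every noiseless run satisfies*
$$\Delta_t^2\le\frac1\alpha\Big(1-\frac{\alpha^3}{16\gamma^2}\Big)^t\Delta_0^2 .$$

**Theorem 6.5** (Convergence rate for general losses). *There is $C_1=C_1(\kappa,\gamma)\ge1$ with the following property. If $\alpha\ge C_1(B+s^{-1/2})$ and $\mathbb E\|\xi^t\|^2\le\sigma^2$ for all $t$, then from every initialization,*
$$\mathbb E\Delta_t^2\le C_1e^{-\alpha^3t/C_1}\Delta_0^2+C_1\sigma^2/\alpha^4 .$$

**Remark 6.6** (Recovery of the groups). These bounds do not involve $m$, $d$, the weights, or the distances between the optima. Two clients in one cluster force $\Delta_t^2\ge\frac12(\min_i\lambda_i)|\theta-\theta'|^2$, where $\theta,\theta'$ are their optima. So after finitely many noiseless rounds, no cluster mixes different optima.

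### 6.2 Convergence to a wrong clustering

**Definition 6.7** (Trap). A pair $(P,X^*)$ with $X^*=\Pi_PT(X^*)\ne\Theta$ is a *trap* if every noiseless run with $P^0=P$ and $X^0$ near $X^*$ keeps $P$ forever and converges to $X^*$.

**Theorem 6.8** (Existence of traps). *Fix $k,K,B,\mu,\beta,\eta,Q$, and put $b=\min\{B,1\}$. Suppose that either*

*(a) $\alpha\le1/(320\sqrt s)$, or*

*(b) $\alpha\le b/40$ and $\kappa\ge1+b$.*

*Then some quadratic instance has a trap with $K$ clusters of equal weight and $\mathcal R(X^*)\ge\frac89\mathcal R_1>0$.*

**Theorem 6.9** (Random initialization). *Let $n\le k/2$ be a positive integer with $K\le(k/n)^{n/5}$, and let $d\ge k$. Let $P^0$ consist of $K$ clusters of $n$ equally weighted clients. Draw the labels $j(i)$ independently and uniformly from $[k]$, and set $l_i(x)=\frac\mu2|x-\mathbf e_{j(i)}|^2$, where the $\mathbf e_j$ are standard basis vectors. Draw the initial cluster models independently from $N(0,I/d)$.*

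*If $\alpha\le1/(170\sqrt n)$, then with probability at least $1-1/K-K^2e^{-d/16}$, the noiseless run never changes its partition.*

**Remark 6.10** (Random starts attain the threshold). Fix a positive integer $r$ and let $K=k^r$. For large $k$ we have $s=2r$, and $n=6r$ is admissible. Thus a random start fails at the same order $\alpha\asymp s^{-1/2}$ as the worst start. The initialization does matter: if $B=0$ and all clients start from one common model, a noiseless run has at most $k$ distinct models in each round and always succeeds.

### 6.3 The threshold

**Theorem 6.11** (Repair threshold). *Let $\varepsilon=\min\{1,B+s^{-1/2}\}$. There is $C=C(\kappa,\gamma)$ such that the following hold.*

*(a) If $Q\eta\mu\ge C\varepsilon$, every noiseless run on every instance converges linearly to $\Theta$.*

*(b) If $Q\eta\mu\le\varepsilon/640$ and $\kappa\ge2$, some instance has a trap with $\mathcal R(X^*)\ge\frac89\mathcal R_1$.*

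*(c) For $K=k$ and $\gamma=1$, every noiseless run converges to $\Theta$ if $\alpha>1/2$, and some instance has a trap if $\alpha<1/2$.*

The convergence half of (c) is the factor-of-two argument of [9].

**Remark 6.12** (Exchange rate). Standard binomial estimates give
$$s^{-1/2}\asymp\begin{cases}\sqrt{\dfrac{\log(1+k/\log K)}{\log K}},&k\le K\le2^k,\\[3mm] k^{-1/2}K^{-1/(k-1)},&K\ge2^k.\end{cases}$$
These are the orders of the entropy numbers of the simplex; compare [14].

Take $B=0$. With two groups the threshold is $Q\eta\mu\asymp1/K$, so clusters and local steps trade in inverse proportion. With many groups, $K=k^r$ clusters save only a factor of order $\sqrt r$ in local steps. For $Q=1$ and $\eta=1/\beta$ we have $\alpha=1/\kappa$. The constants in Theorems 6.4 and 6.8(a) then do not depend on $\kappa$, so the required number of clusters is $k^{\Theta(\kappa^2)}$ for fixed $\gamma$ and large $k$.

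## 7 Conclusion

Spare clusters can replace local training in WeCFL, at a rate set by the metric entropy of the simplex and down to a floor set by the clusterability $B$. For fixed $\kappa\ge2$ and $\gamma$, the threshold is determined up to a constant factor for all $K$, $k$ and $B$.

Two quantitative questions remain. Our constant $C_1$ grows very quickly with $\kappa$, through Case 2 of the proof of Theorem 6.5, and we do not know whether (2) alone implies convergence for general losses. We also do not claim that the exponent in the rate $\alpha^3$ is optimal.

## A Proof of Convergence Analysis

Let $\bar T_j=(I-\eta\nabla f_j)^Q$, $\bar T(X)=(\bar T_{j(i)}X_i)_i$ and $\sigma_t=\|\xi^t\|$.

For real $x\ge0$, let $H(x)$ be the number of $a\in\mathbb N_0^{k-1}$ with $\sum_ja_j\le x$. Then $H(x)=\binom{\lfloor x\rfloor+k-1}{k-1}$, so $H(s)\le K^2<H(s+1)$. The map $(a,v)\mapsto2a+v$ is injective for $v\in\{0,\mathbf e_1,\dots,\mathbf e_{k-1}\}$. Therefore
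$$kH(x)\le H(2x+1).\tag{3}$$

### A.1 Proof of Theorem 6.4

**Lemma A.1.** *All $T_i$ and $\bar T_j$ are $\rho$-Lipschitz, and for every state $X$,*
$$\alpha\|X-\Theta\|\le\|T(X)-X\|,\qquad \|T(X)-\bar T(X)\|\le\kappa B\alpha\|X-\Theta\| .$$

*Proof.* Under Assumption 6.1, one gradient step is $(1-\eta\mu)$-Lipschitz. This gives the Lipschitz claim. The first inequality follows because $T(\Theta)=\Theta$.

Let $x_q,y_q$ be the gradient iterates of $l_i$ and $f_j$, $j=j(i)$, from a common point $x$. Then
$$|x_{q+1}-y_{q+1}|\le|x_q-y_q|+\eta B|\nabla f_j(y_q)|\le|x_q-y_q|+\eta B\beta(1-\eta\mu)^q|x-\theta_j| .$$
Summing over $q<Q$ gives the second inequality. ∎

**Lemma A.2.** *Let $s\ge40000$. There is a set $\mathcal N$ of at most $K/k$ probability vectors in $\mathbb R^k$ with the following property. For every probability vector $p$ and all $g_1,\dots,g_k\in\mathbb R^d$ with $\sum_jp_jg_j=0$, some $\hat p\in\mathcal N$ satisfies*
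$$\Big|\sum_j\hat p_jg_j\Big|\le\frac{100}{\sqrt s}\Big(\sum_jp_j|g_j|^2\Big)^{1/2}.$$

*Proof.* Put $u=s/1200\ge16$. Consider the vectors $w\in\mathbb R^k$ that have one coordinate in $\{u/a:a\in[k]\}$ and whose other coordinates are perfect squares with sum at most $3u$. Let $\mathcal N$ consist of their normalizations $w/\sum_jw_j$.

*Size.* We have $|\mathcal N|\le k^2L$, where $L$ counts the $\nu\in\mathbb N_0^{k-1}$ with $|\nu|^2\le3u$. Enumerating $\mathbb N_0^2$ by increasing maximum gives an injection $\pi:\mathbb N_0^2\to\mathbb N_0$ with
$$\pi(x,y)\le(\max\{x,y\}+1)^2-1\le3(x^2+y^2).$$
Applying $\pi$ coordinatewise to pairs $(\nu,\nu')$ shows that $L^2\le H(18u)$. Six applications of (3) now give
$$(k|\mathcal N|)^2\le k^6H(18u)\le H(1152u+63)\le H(s)\le K^2 .$$

*Approximation.* Choose $j_0$ with $p_{j_0}\ge1/k$. Put $a=\lfloor1/p_{j_0}\rfloor\in[k]$ and $c=u/(ap_{j_0})\in[u,2u]$. Set $w_{j_0}=cp_{j_0}=u/a$.

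For $j\ne j_0$, round $x=cp_j$ at random to one of the squares $\nu^2\le x<(\nu+1)^2$, independently and without bias. The result $w_j$ has variance
$$(x-\nu^2)\big((\nu+1)^2-x\big)=x-\big(x-\nu(\nu+1)\big)^2\le cp_j .$$
With $v=\sum_jp_j|g_j|^2$, it follows that $\mathbb E|\sum_jw_jg_j|^2\le cv$ and $\operatorname{Var}(\sum_jw_j)\le c$.

The event $|\sum_jw_jg_j|^2>2cv$ has probability at most $1/2$. The event $|\sum_jw_j-c|>c/2$ has probability at most $4/c\le1/4$. Take an outcome outside both. Then $c/2\le\sum_jw_j\le3u$, so its normalization $\hat p$ lies in $\mathcal N$, and $|\sum_j\hat p_jg_j|^2\le8v/c\le9600\,v/s$. ∎

For round $t$, define
$$G_t=\|Z^t-X^t\|,\qquad D_t^2=G_t^2-\|Z^t-X^{t+1}\|^2 .$$
Since $X^t=\Pi_{P^t}X^t$, Pythagoras' theorem and (1) give $D_t^2\ge\|\Pi_{P^t}Z^t-X^t\|^2$. We take $D_t\ge0$. Expanding the square also gives
$$\langle X^t-Z^t,\ X^{t+1}-X^t\rangle=-\tfrac12D_t^2-\tfrac12\|X^{t+1}-X^t\|^2 .\tag{4}$$

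**Lemma A.3.** *Under (2),*
$$\alpha G_t\le\gamma(4D_t+6\sigma_t),\qquad \alpha^2\Delta_t\le\gamma(4D_t+7\sigma_t).$$

*Proof.* Write $X=X^t$, $Z=Z^t$, $\Pi=\Pi_{P^t}$, $W=\bar T(X)$ and $\zeta=100/\sqrt s$. Condition (2) implies $s\ge40000$, $\zeta\le1/2$ and $\kappa B\le1/4$.

For $\hat p\in\mathcal N$, let $y(\hat p)$ be the fixed point of the $\rho$-contraction $\sum_j\hat p_j\bar T_j$.

Consider a cluster of $P^t$ with model $x$, in which group $j$ has a share $p_j$ of the weight. On this cluster, $\Pi W$ equals $\bar x=\sum_jp_j\bar T_jx$. Apply Lemma A.2 with $g_j=\bar T_jx-\bar x$. The resulting $\hat p$ satisfies
$$\alpha|x-y(\hat p)|\le\Big|x-\sum_j\hat p_j\bar T_jx\Big|\le|x-\bar x|+\zeta\Big(\sum_jp_j|g_j|^2\Big)^{1/2}.$$
Let $Y$ be the state that gives each cluster its $y(\hat p)$. Minkowski's inequality and $\|Z-\Pi Z\|\le G_t$ yield
$$\alpha\|X-Y\|\le\|X-\Pi W\|+\zeta\|W-\Pi W\|\le D_t+\zeta G_t+2\|Z-W\| .$$

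The state $\bar T(Y)$ has at most $k|\mathcal N|\le K$ distinct entries. Hence $\delta_K(Z)\le\|Z-W\|+\rho\|X-Y\|$. Since $\alpha+2\rho\le2$,
$$\alpha\,\delta_K(Z)\le D_t+\zeta G_t+2\|Z-W\| .$$
Lemma A.1 gives $\alpha\Delta_t\le G_t+\sigma_t$ and $\|Z-W\|\le\sigma_t+\kappa B(G_t+\sigma_t)$. By (2), $\zeta+2\kappa B\le\alpha/(2\gamma)$. Therefore
$$\alpha\,\delta_K(Z)\le D_t+\frac{\alpha}{2\gamma}G_t+3\sigma_t .$$

Finally, (1) gives $G_t\le D_t+\gamma\delta_K(Z)$. Substituting and using $\alpha\le1\le\gamma$ proves the first claim. The second follows from $\alpha\Delta_t\le G_t+\sigma_t$. ∎

*Proof of Theorem 6.4.* If $X^{t+1}=X^t$, then $D_t=0$, and Lemma A.3 gives $\Delta_t=0$.

In both special cases, $T_i=I-\nabla\psi_i$ for a function $\psi_i$ that is $\alpha$-strongly convex and $1$-smooth, with minimum zero at $\theta=\theta_{j(i)}$. For $Q=1$, take $\psi_i=\eta(l_i-\min l_i)$. For a quadratic with Hessian $A_i$, take
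$$\psi_i(x)=\tfrac12(x-\theta)^\top\big[I-(I-\eta A_i)^Q\big](x-\theta).$$

Let $\Psi_t=\sum_i\lambda_i\psi_i(X_i^t)$. Smoothness and (4) give $\Psi_{t+1}\le\Psi_t-\frac12D_t^2$. Lemma A.3 gives $D_t\ge\alpha G_t/(4\gamma)$, and strong convexity gives $G_t^2\ge2\alpha\Psi_t$. Thus $\Psi_{t+1}\le(1-\alpha^3/(16\gamma^2))\Psi_t$. The claim follows from $\frac\alpha2\Delta_t^2\le\Psi_t\le\frac12\Delta_t^2$. ∎

### A.2 Proof of Theorem 6.5

Put $\tau=Q\eta\beta$. For small $\tau$ we replace $\psi_i$ by an approximate potential. For larger $\tau$ we track how well the state can be approximated with few distinct entries.

**Lemma A.4.** *Let $\tau\le1/4$ and $\theta=\theta_{j(i)}$. There is a function $\phi_i$ with $\frac\alpha4|x-\theta|^2\le\phi_i(x)\le2\kappa\alpha|x-\theta|^2$ and*
$$\phi_i(x+h)\le\phi_i(x)+\langle x-T_ix,h\rangle+\tfrac14|h|^2+\tfrac{\tau^3}2|x-\theta|\,|h|\qquad\text{for all }x,h.$$

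*Proof.* Assume $\theta=0$ and $l_i(0)=0$. Let $x_q$ be the gradient iterates from $x$, and let $g_q=\nabla l_i(x_q)$. Each $g_q$ is $\beta$-Lipschitz in $x$, and $|g_q|\le\beta|x|$. Hence $|x_p-x_q|\le\tau|x|$ for $p,q\le Q$, and $I-T_i=\eta\sum_{q<Q}g_q$ is $\tau$-Lipschitz. Define
$$\phi_i(x)=\eta\sum_{q<Q}l_i(x_q)+\frac{\eta^2}2\sum_{p<q<Q}|g_p|^2 .$$
Since $\frac34|x|\le|x_q|\le|x|$, we have $\frac9{32}Q\eta\mu|x|^2\le\phi_i(x)\le\tau|x|^2$. The first claim follows from $Q\eta\mu/2\le\alpha\le Q\eta\mu$, which also gives $\tau\le2\kappa\alpha$.

Now let the starting point move along $y=x+rh$, $0\le r\le1$. All the quantities above are Lipschitz in $r$, and $\dot x_q=h-\eta\sum_{p<q}\dot g_p$ almost everywhere. Therefore
$$\frac{d}{dr}\phi_i(y)=\langle y-T_iy,h\rangle+\eta^2\sum_{p<q<Q}\langle g_p-g_q,\dot g_p\rangle .$$
Here $|g_p-g_q|\le\beta\tau|y|$ and $|\dot g_p|\le\beta|h|$, so the last term is at most $\frac12\tau^3|y||h|$. Integrate over $r$ and use $\tau/2+\tau^3/4\le1/4$. ∎

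**Lemma A.5.** *For every state $Z$, partition $P$, and integers $M\ge1$ and $u\ge2$,*
$$\delta_{M^u}(\Pi_PZ)^2\le\delta_M(Z)^2+\tfrac2u\mathcal F(Z,P).$$

*Proof.* Let $Y$ attain $\delta_M(Z)$, and write $\Pi=\Pi_P$. In each cluster, draw $u$ clients independently in proportion to their weights, and give the whole cluster the mean of their $Y$-entries. The resulting state $\hat Y$ has at most $M^u$ distinct entries, and
$$\mathbb E\|\Pi Z-\hat Y\|^2=\|\Pi(Z-Y)\|^2+\tfrac1u\|(I-\Pi)Y\|^2 .$$
Now use $\|(I-\Pi)Y\|^2\le2\|(I-\Pi)(Z-Y)\|^2+2\mathcal F(Z,P)$ and $u\ge2$. ∎

*Proof of Theorem 6.5.* Let $\tau_0=1/(32\gamma\kappa^2)$. We take $C_1$ large enough that (2) holds, and enlarge it below.

**Case 1: $\tau\le\tau_0$.** Let $\Phi_t=\sum_i\lambda_i\phi_i(X_i^t)$ and $h=X^{t+1}-X^t$. Lemma A.4 and (4) give
$$\begin{aligned}\Phi_{t+1}&\le\Phi_t-\tfrac12D_t^2-\tfrac14\|h\|^2+\big(\sigma_t+\tfrac12\tau^3\Delta_t\big)\|h\|\\&\le\Phi_t-\tfrac12D_t^2+2\sigma_t^2+\tfrac12\tau^6\Delta_t^2 .\end{aligned}$$
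Lemma A.3 gives $\frac12D_t^2\ge\alpha^4\Delta_t^2/(64\gamma^2)-2\sigma_t^2$. Also $\tau^3\le\tau_0(2\kappa\alpha)^2=\alpha^2/(8\gamma)$. Hence
$$\Phi_{t+1}\le\Phi_t-\frac{\alpha^4}{128\gamma^2}\Delta_t^2+4\sigma_t^2\le(1-\nu)\Phi_t+4\sigma_t^2,\qquad\nu=\frac{\alpha^3}{256\kappa\gamma^2}.$$
Taking expectations and iterating yields $\mathbb E\Delta_t^2\le8\kappa(1-\nu)^t\Delta_0^2+16\sigma^2/(\alpha\nu)$, as required.

**Case 2: $\tau>\tau_0$.** Now $\alpha\ge\alpha_0:=1-e^{-\tau_0/\kappa}$. Put $w=\alpha_0/(8\gamma)$ and $u=\lceil8\gamma^2/\alpha_0\rceil$. Choose $n$ with $\frac2w(1-\alpha_0/2)^n\le\frac12$. Define $M_0=k$ and $M_{t+1}=(kM_t)^u$. Then $M_n=k^r$ for an integer $r$ that depends only on $\kappa$ and $\gamma$.

The hypothesis gives $B\le1/C_1$ and $s\ge C_1^2$. For large $C_1$ we therefore have $2\kappa B\le w\alpha_0/2$ and $s\ge4^r-1$. By (3), $K^2\ge H(4^r-1)\ge k^{2r}$, so $K\ge M_n$.

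Put $d_t=\delta_{M_t}(X^t)$ and $z_t=\delta_{kM_t}(Z^t)$. For $t<n$, condition (1) gives $\|Z^t-X^{t+1}\|\le\gamma z_t$. Applying $\bar T$ multiplies the number of distinct entries by at most $k$. Lemmas A.1 and A.5 thus give
$$\begin{aligned}z_t&\le(1-\alpha_0)d_t+\kappa B\Delta_t+\sigma_t,\\ d_{t+1}&\le(1+\alpha_0/8)z_t,\\ \Delta_{t+1}&\le(1-\alpha_0)\Delta_t+\sigma_t+\gamma z_t .\end{aligned}$$
For $V_t=d_t+w\Delta_t$, these combine to
$$V_{t+1}\le(1+\alpha_0/4)z_t+w(1-\alpha_0)\Delta_t+w\sigma_t\le(1-\alpha_0/2)V_t+2\sigma_t .$$
Since $\Theta$ has at most $k$ distinct entries, $d_0\le\Delta_0$ and $V_0\le2\Delta_0$. Consequently,
$$\Delta_t\le\frac2w(1-\alpha_0/2)^t\Delta_0+\frac2w\sum_{q<t}\sigma_q\qquad(t\le n).$$

The same argument applies from any starting round. Over each block of $n$ rounds, $(\mathbb E\Delta_t^2)^{1/2}$ is therefore halved, up to an additive $2n\sigma/w$. This gives $\mathbb E\Delta_t^2\le C'(4^{-t/n}\Delta_0^2+\sigma^2)$ with $C'=C'(\kappa,\gamma)$. Since $\alpha\le1$, the claim follows for large $C_1$. ∎

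### A.3 Proof of Theorem 6.8

**Lemma A.6.** *Let $P$ have $K$ clusters. Call $P$ rigid for $Z$ if it is the unique minimizer of $\mathcal F(Z,\cdot)$ among partitions into at most $K$ clusters.*

*(i) If $X^*=\Pi_PT(X^*)\ne\Theta$ and $P$ is rigid for $T(X^*)$, then $(P,X^*)$ is a trap.*

*(ii) Suppose that the clusters have equal weight and that the entries of $Z$ in cluster $a$ lie within $r>0$ of a point $x_a$. If $|x_a-x_{a'}|>6r$ for all $a\ne a'$, then $P$ is rigid for $Z$.*

*Proof.* (i) There are finitely many partitions, so $P$ is rigid for $T(X)$ on a ball around $X^*$. On this ball, (1) forces the server to keep $P$. The update is then the contraction $\Pi_PT$, which maps the ball into itself.

(ii) Let $v_a\le r^2$ be the weighted variance of $Z$ on cluster $a$. The closed balls $U_a$ of radius $3r$ around the $x_a$ are disjoint. Take any partition $P'$ into at most $K$ clusters, and count its centroids with multiplicity. We bound the mean cost under $P'$ of the clients in cluster $a$ of $P$.

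- If $U_a$ contains no centroid, the mean cost exceeds $4r^2\ge v_a+3r^2$.
- If $U_a$ contains at least two, the mean cost is at least $0\ge v_a-r^2$.
- If $U_a$ contains exactly one centroid $c$, let $c'$ be its projection onto the ball of radius $r$ around $x_a$. A client assigned to $c$ pays at least $|Z_i-c'|^2$. Any other client pays more than $4r^2\ge|Z_i-c'|^2$. So the mean cost is at least $v_a$, and it is larger unless all these clients are assigned to $c$.

Balls of the first kind are at least as numerous as balls of the second kind. Thus $P'$ costs strictly more than $P$, unless every ball has one centroid and every client uses the centroid in its own ball. In that case $P'=P$. ∎

The next lemma is a standard packing estimate, in the form that we need.

**Lemma A.7.** *For integers $1\le n\le N$,*
$$\#\{v\in\mathbb Z^N:|v|^2\le n/100\}\le(1+N/n)^{n/5}.\tag{5}$$
*Moreover, there are $K$ probability vectors in $\mathbb R^k$ at pairwise distance at least $1/(10\sqrt{s+1})$.*

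*Proof.* The positive and negative parts of $v$ each have coordinate sum at most $r=\lfloor n/100\rfloor$. So the count is at most $\binom{N+r}{r}^2\le[e(1+100N/n)]^{n/50}$. This gives (5), since $100e\le2^9\le(1+N/n)^9$.

Now put $N=k-1$, $S=s+1$ and $\delta=1/(10\sqrt S)$. As $H(S)>K^2$, it suffices to find at least $H(S)^{1/2}$ points that are $\delta$-separated in $\Sigma=\{x\in\mathbb R_+^N:\sum_jx_j\le1\}$. Appending the last coordinate cannot reduce distances.

Suppose $S\le N$. Select greedily from the $H(S)\ge(1+N/S)^S$ points of $\Sigma\cap S^{-1}\mathbb Z^N$. By (5), each selection excludes at most $H(S)^{1/5}$ points.

Suppose $S>N$. The $\delta$-balls around a maximal $\delta$-separated set cover $\Sigma$. Each has volume at most $(2\pi e\delta^2/N)^{N/2}$, while $\Sigma$ has volume $1/N!\ge N^{-N}$. So the number of points is at least
$$\Big(\frac{100S}{2\pi eN}\Big)^{N/2}\ge\Big(\frac{2eS}N\Big)^{N/2}\ge H(S)^{1/2}.\qquad∎$$

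*Proof of Theorem 6.8.* **(a)** Take the vectors $y_1,\dots,y_K$ of Lemma A.7. Let $\bar p$ be the uniform probability vector, and put $p_a=\frac23\bar p+\frac13y_a$. Cluster $a$ consists of clients $(a,j)$, $j\in[k]$. Client $(a,j)$ has group $j$, weight $p_{aj}/K$ and loss $\frac\mu2|x-\mathbf e_j|^2$. Assumption 6.2 holds with $B=0$.

The local map is $x\mapsto\rho x+\alpha\mathbf e_j$. Hence the state $X^*$ that gives $p_a$ to cluster $a$ is fixed by $\Pi_PT$. Its local models lie within $\sqrt2\alpha$ of $p_a$. Since $s\ge2$,
$$|p_a-p_{a'}|\ge\frac1{30\sqrt{s+1}}\ge\frac1{37\sqrt s}>6\sqrt2\,\alpha .$$
By Lemma A.6, $(P,X^*)$ is a trap.

The mean loss in cluster $a$ is $\frac\mu2(1-|p_a|^2)$, and $|p_a|^2\le\frac1k+\frac19(1-\frac1k)$. The shared model $\bar p$ has loss $\frac\mu2(1-\frac1k)$. Thus $\mathcal R(X^*)\ge\frac89\mathcal R_1$.

**(b)** Work in $\mathbb R^{K+1}$ with basis $\mathbf e_0,\dots,\mathbf e_K$. Cluster $a\in[K]$ has two clients $(a,\pm)$ of weight $1/(2K)$. Their losses are quadratic, with minimizers $\pm\mathbf e_0$ and Hessians
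$$\mu\big(I+b\,v_{a\pm}v_{a\pm}^\top\big),\qquad v_{a\pm}=(\mathbf e_0\pm\mathbf e_a)/\sqrt2 .$$
Split the two sign classes into $k$ nonempty groups in total. All Hessians and their averages lie between $\mu I$ and $(1+b)\mu I$, so any two differ by at most $b\mu$ in operator norm. Both assumptions follow.

Put $\alpha'=1-(1-(1+b)\eta\mu)^Q$. The local maps are $x\mapsto x-M_\pm(x\mp\mathbf e_0)$, where $M_\pm=\alpha I+(\alpha'-\alpha)v_{a\pm}v_{a\pm}^\top$. We have
$$(M_++M_-)\mathbf e_a=(\alpha+\alpha')\mathbf e_a,\qquad(M_+-M_-)\mathbf e_0=(\alpha'-\alpha)\mathbf e_a .$$
So $\Pi_PT$ fixes the state $X^*$ that gives $c\,\mathbf e_a$ to cluster $a$, where $c=(\alpha'-\alpha)/(\alpha'+\alpha)$.

Concavity of $x\mapsto1-(1-x)^Q$ gives $\alpha'\le2\alpha$. Bernoulli's inequality gives $1-\alpha'\le(1-\alpha)^{1+b}\le(1-\alpha)(1-b\alpha)$. Hence $c\ge(1-\alpha)b/3>12\alpha$. The local models lie within $2\sqrt2\alpha$ of their centroids, which are $\sqrt2c$ apart. By Lemma A.6, $(P,X^*)$ is a trap.

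With $y=b/2\le1/2$, every client has excess loss
$$\frac\mu2\big[1+c^2+y(1-c)^2\big]\ge\frac\mu2\cdot\frac{1+2y}{1+y}\ge\frac89\cdot\frac\mu2(1+y).$$
The shared model $0$ has excess loss $\frac\mu2(1+y)$, so $\mathcal R(X^*)\ge\frac89\mathcal R_1$.

In both constructions $\mathcal R_1>0$, because the clients do not all share a minimizer. Near $X^*$, each local model is strictly closest to its own current centroid. Hence a single EM pass also keeps $P$. ∎

### A.4 Proof of Theorem 6.9

*Proof.* Let $h_a$ be the initial model of cluster $a$, and let $p_a$ be the mean of its clients' minimizers. Fix $a\ne a'$, and put $h=h_a-h_{a'}$ and $v=p_a-p_{a'}$.

The count vector $np_a$ takes each value with probability at most $n!/k^n\le(k/n)^{-n}$. Condition on $p_{a'}$ and apply (5) with $N=k$. Since $1+k/n\le(k/n)^2$,
$$\mathbb P\Big(|v|\le\frac1{10\sqrt n}\Big)\le(k/n)^{-3n/5}\le K^{-3}.$$
The vector $h\sim N(0,2I/d)$ is independent of $v$. By the standard chi-square and Gaussian tail bounds, each of the events $|h|<1$ and $\langle h,v\rangle<-|v|/2$ has probability at most $e^{-d/16}$.

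By a union bound, with the stated probability none of these three events occurs for any pair. Then $\langle h,v\rangle\ge-|h||v|/2$, and for all $x\in[0,1]$,
$$|xh+(1-x)v|\ge\tfrac12\big(x|h|+(1-x)|v|\big)\ge\frac1{20\sqrt n}>6\sqrt2\,\alpha .$$

Suppose that $P^0=\dots=P^t$. The entries of $Z^t$ in cluster $a$ then have mean $\rho^{t+1}h_a+(1-\rho^{t+1})p_a$, and they lie within $\sqrt2\alpha$ of it. Lemma A.6(ii) and (1) give $P^{t+1}=P^0$. Induction finishes the proof. ∎

### A.5 Proof of Theorem 6.11

*Proof.* In a noiseless run, $\delta_K(Z^t)\le\|Z^t-\Theta\|\le\rho\Delta_t$. Hence
$$\Delta_{t+1}\le(1+\gamma)\rho\,\Delta_t .\tag{6}$$

(a) Put $L=\log(2+2\gamma)$ and $C=(1+L)C_1$. If $Q\eta\mu\ge L$, then (6) halves the error in every round. Otherwise $C\varepsilon<L$, so $\varepsilon=B+s^{-1/2}$. In that case
$$\alpha\ge1-e^{-Q\eta\mu}\ge\frac{Q\eta\mu}{1+L}\ge C_1\varepsilon,$$
and Theorem 6.5 applies.

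(b) We have $\alpha\le Q\eta\mu\le\max\{\min\{B,1\},s^{-1/2}\}/320$. So one of the two cases of Theorem 6.8 applies.

(c) Convergence for $\alpha>1/2$ follows from (6). For $\alpha<1/2$, take $k$ heavy clients of equal weight $\lambda$, with losses $\frac\mu2|x-\mathbf e_j|^2$. Add one light client of group 2, with the same loss as the second heavy client and weight $\lambda'=1-k\lambda$. Let $P$ separate the heavy clients and place the light client with the first. Let $X^*\ne\Theta$ be the fixed point of $\Pi_PT$.

As $\lambda'\to0$, the heavy entries of $T(X^*)$ tend to $\mathbf e_1,\dots,\mathbf e_k$, and the light entry tends to $(1-\alpha)\mathbf e_1+\alpha\mathbf e_2$. A partition that joins two heavy clients has cost bounded away from zero. Any other partition into at most $k$ clusters costs $\lambda\lambda'/(\lambda+\lambda')$ times the squared distance from the light entry to its heavy partner. Since $\alpha<1/2$, the first heavy client is the unique best partner for small $\lambda'$. Thus $P$ is rigid for $T(X^*)$, and Lemma A.6(i) gives a trap. ∎
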